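# Cross-Validation Beyond Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging over k folds makes the cross-validation estimate of an error rate more accurate than a single holdout estimate. Averaging k independent holdout estimates would divide the variance by k, and since the folds share their data, this factor has been regarded as the most one can hope for.

In this paper, we ask what the true limit is. We show that the errors of different folds can cancel, and that for deterministic classifiers the best possible variance reduction factor is $\Theta(k^2)$. The upper bound assumes no stability. It needs only two examples per fold and a loss variance of at least $C/m$ on m examples.

Cancellation is also compatible with learning. In the noise-free setting, given one irrelevant uniform feature, every class of VC dimension d has a learner with error $O(k^2d/m)$ and reduction factor $\Omega(k^2/\log k)$ under every distribution. For accurate classifiers this factor is optimal up to $O(\log\log k)$.

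**Keywords:** cross-validation, variance reduction, stability, negative correlation.

## 1 Introduction

The error rate of a learned hypothesis is usually estimated on examples that were withheld from training. In k-fold cross-validation, each of k parts of the data is withheld in turn, and the k estimates are averaged. The benefit can be measured by the *variance reduction factor*: the variance of the generalization error on one fold, divided by that of the average.

Blum, Kalai, and Langford [2] proved that this factor is at least 1. Kale, Kumar, and Vassilvitskii [8] introduced mean-square stability in order to show that it is often close to k. They call such a result near-optimal, reasoning that classifiers trained on overlapping data cannot do better than classifiers trained on independent data.

This reasoning assumes that shared data produces positive correlation. However, two examples in different folds each help to train the classifier that is tested on the other. If the first makes the second easier while the second makes the first harder, the two effects cancel. *How much can cross-validation reduce variance, once such cancellation is allowed?*

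### 1.1 Stability and the factor k

Kumar, Lokshtanov, Vassilvitskii, and Vattani [9] strengthened the bounds of [8] using loss stability. Bayle, Bayle, Janson, and Mackey [1] derived a central limit theorem from the same condition. These results give conditions under which the factor approaches k. Two recent papers [12, 13] use orthogonal expansions of the loss to find the *smallest* factor that a symmetric algorithm can have.

Less is known about the largest factor. Nachum, Urbanke, and Weinberger [10] bound the covariance of two folds from below by a geometric argument, which leaves room for complete cancellation. (They also report an error in the main theorem of [8]. We do not use that theorem.) We know of no earlier result that determines how much cancellation a classifier can achieve.

### 1.2 Contributions

We show that the limit for deterministic classifiers is quadratic in k. Theorem 1 bounds the factor by $O(k^2)$, and Theorem 3 attains this bound. The algorithm that does so has mean-square stability $O(1/m)$, like the nearest-neighbor rule.

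Our second contribution concerns classifiers with small error. Theorem 4 modifies any sufficiently accurate learner to obtain a factor of $\Omega(k^2/\log k)$. Theorem 2 shows that accurate classifiers cannot exceed $O(k^2\log\log k/\log k)$. We do not close the gap between these two bounds. The algorithms are built to establish the limits, and are not proposed for practical use.

## 2 Preliminaries

Examples $z=(x,y)$ are drawn i.i.d. from a distribution $\mathcal D$. An algorithm $\mathcal A$ maps a training set to a hypothesis, and is *symmetric*: it ignores the order of its input. We write $\ell(z;S)\in[0,1]$ for the loss on z after training on S, and $\bar\ell(S)=\mathbb E_z\,\ell(z;S)$ for the error rate. A *deterministic classifier* is an algorithm whose loss is always 0 or 1. The letters c and C denote positive absolute constants.

**Cross-validation.** A set U of $m=nk$ examples is split into folds $T_1,\dots,T_k$ of size n, where $n,k\ge2$. Each training set has $N=m-n$ examples. Put
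$$f(z;S)=\ell(z;S)-\bar\ell(S),\qquad \mathtt{gen}_i=\frac1n\sum_{z\in T_i}f(z;U\setminus T_i),\qquad \mathtt{gen}_{\mathtt{cv}}=\frac1k\sum_i\mathtt{gen}_i .$$
We write $\mathtt{gen}_{\mathtt{loo}}$ for the same average in leave-one-out cross-validation on $M=N+1$ examples.

Adapting a term of [8], we call $\sigma^2=\mathbb Ef^2=n\,\mathbf{var}[\mathtt{gen}_1]$ the *volatility*, and we assume it is positive. For a deterministic classifier, $\sigma^2=\mathbb E[\bar\ell(1-\bar\ell)]$. With $V=m\,\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]$, the variance reduction factor is
$$R=\frac{\mathbf{var}[\mathtt{gen}_1]}{\mathbf{var}[\mathtt{gen}_{\mathtt{cv}}]}=\frac{k\sigma^2}{V}.$$

**Stability.** Let $S'$ be S with one example redrawn. The *mean-square stability* [8] is $\beta=\mathbb E(\ell(z;S)-\ell(z;S'))^2$. Steele's inequality [11] states that $\mathbf{var}[F(S)]\le\frac N2\mathbb E(F(S)-F(S'))^2$ for symmetric F.

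**Orthogonal expansion.** The Hoeffding decomposition [6] writes
$$f(z;S)=\sum_{B\subseteq S}f_{|B|}(z;B),$$
where $f_r$ is symmetric in B and has mean zero in each example of B. Since $\mathbb E_zf=0$, it has mean zero in z as well. The *weight* of level r is $w_r=\binom Nr\mathbb Ef_r^2$. By orthogonality,
$$\sum_rw_r=\sigma^2,\qquad \sum_r rw_r=\tfrac N2\,\mathbb E(f(z;S)-f(z;S'))^2\le \tfrac{N\beta}2. \tag{1}$$

## 3 Cancellation between folds

We measure cancellation by exchanging the test example with a training example.

**Definition 1 (Exchange term).** *Let $t_0=0$. For $r\ge1$, let*
$$c_r=\mathbb E\big[f_r(z;B\cup u)\,f_r(u;B\cup z)\big],\qquad t_r=r\binom Nr c_r,$$
*where z, u and the $r-1$ examples of B are independent.*

Let $q_0=1$ and $q_r=\binom{N-n}{r-1}\big/\binom{N-1}{r-1}$. The next lemma is an expansion of the kind used in [12, 13]. We prove it in the form we need.

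**Lemma 1.** *We have $-w_r\le t_r\le rw_r$, and*
$$V=\sum_r\big[(1-q_r)\,w_r+q_r\,(w_r+t_r)\big]. \tag{2}$$

*Proof.* Take $r+1$ independent examples, and add the $r+1$ values of $f_r$ in which each is tested against the others. The sum has second moment $(r+1)(\mathbb Ef_r^2+rc_r)\ge0$, which gives $t_r\ge-w_r$. Cauchy–Schwarz gives $t_r\le rw_r$.

Now expand the square of $m\,\mathtt{gen}_{\mathtt{cv}}$. The diagonal contributes $m\sigma^2$, and distinct examples in the same fold contribute zero. There are $mN$ ordered pairs z, u in different folds. For such a pair, two Hoeffding terms are orthogonal unless they involve the same examples. These must be z, u, and some subset of the $N-n$ examples outside both folds. Hence
$$V=\sigma^2+N\sum_{r\ge1}\binom{N-n}{r-1}c_r=\sum_r(w_r+q_rt_r).\qquad\square$$

All terms of (2) are nonnegative. For $r\ge1$, $q_r$ is the probability that a random $(r-1)$-subset of $N-1$ items avoids $n-1$ given items. Therefore
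$$1-\Big(1-\frac1{2k}\Big)^{r-1}\le 1-q_r\le\frac{rn}N. \tag{3}$$

**Lemma 2.** *Let $\Delta=w_0+(w_1+t_1)+\sum_{r\ge2}w_r$. Then*

1. $V\ge\Delta/(2k)$.
2. $V\ge w_0\ge\sigma^2-N\beta/2$.
3. $V\le M\,\mathbf{var}[\mathtt{gen}_{\mathtt{loo}}]+n\beta/2$.

*Proof.* The first two claims follow from (1), (2), (3) and $q_0=q_1=1$. With folds of size one, the computation in Lemma 1 gives $M\,\mathbf{var}[\mathtt{gen}_{\mathtt{loo}}]=\sum_r(w_r+t_r)$. The third claim follows because $\sum_r(1-q_r)w_r\le n\beta/2$ by (1) and (3). □

**Remark 1.** If $N\beta=o(\sigma^2)$, then $R\le(1+o(1))k$. So k is indeed the limit for the very stable algorithms treated in [8].

**Remark 2.** A linear classifier already exceeds k. Let x be a uniform angle and y an independent fair sign, and predict the sign of $Q=\sum_iy_i\sin(x-x_i)$. By symmetry, $f_1(z;u)=-f_1(u;z)$, so $t_1=-w_1$. For $k=2$, equation (2) gives $V=\sigma^2-w_1$. Projecting f on $yQ$ shows that $w_1/\sigma^2\ge(\mathbb E|Q|)^2/\mathbb EQ^2\to2/\pi$. Thus two folds give $R\ge2/(1-2/\pi)-o(1)$, which is about 5.5.

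**Remark 3.** For probabilistic hypotheses, scored by their expected loss, there is no limit. In the same example, predict a random sign with mean $N^{-2/3}Q$, clipped to $[-1,1]$. Then $\sigma^2=\Theta(N^{-1/3})$. Unless some prediction is clipped, the terms of $\mathtt{gen}_{\mathtt{cv}}$ cancel in pairs. Clipping has probability at most $2m\,e^{-N^{1/3}/2}$, so $R\to\infty$ as $n\to\infty$ with k fixed.

## 4 The limit of variance reduction

By Lemma 2, a factor much larger than $k^2$ requires a loss that is nearly linear in the training examples and nearly antisymmetric. We first show that a $\{0,1\}$-valued loss cannot be both. The statement is in the spirit of the theorem of Friedgut, Kalai, and Naor [4] on nearly linear Boolean functions.

**Lemma 3.** *Every deterministic classifier satisfies $\sigma^2\le C(\Delta+1/N)$.*

*Proof.* Otherwise there is a sequence of instances along which $\Delta+1/N=o(\sigma^2)$. Along it, $N\to\infty$ and $w_1\sim\sigma^2$. Write
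$$a(z,u)=f_1(z;u),\qquad f^{\rm lin}(z;S)=\sum_{u\in S}a(z,u),\qquad v(z)=N\,\mathbb E_u\,a(z,u)^2 .$$
Then $v\le1$, $\mathbb Ev=w_1$, and
$$\Delta=\mathbb E(f-f^{\rm lin})^2+\tfrac N2\,\mathbb E\big(a(z,u)+a(u,z)\big)^2. \tag{4}$$

*Step 1: the linear part has rare large jumps.* Fix z and $z'$. The function $\phi(S)=f(z;S)-f(z';S)$ takes values in $\{-1,0,1\}$. Its projection on levels 0 and 1 is $\psi=\mathbb E\phi+\sum_{u\in S}b(u)$, where $b=a(z,\cdot)-a(z',\cdot)$. For independent u and $u'$, put
$$Y=b(u)-b(u'),\quad \alpha=N\,\mathbb Eb^2,\quad \zeta=\mathbb E(\phi-\psi)^2,\quad \theta=N\Pr[|Y|\ge\tfrac34].$$
Here $\alpha,\zeta\le1$, $|Y|\le2$, $N\,\mathbb EY^2=2\alpha$, and $\theta<4$.

Let $\|Y\|$ be the distance from Y to the nearest integer. Since $\phi$ is an integer,
$$1-2\pi^2\zeta\le\mathbb E\cos(2\pi\psi)\le\big|\mathbb Ee^{2\pi ib}\big|^N=(\mathbb E\cos2\pi Y)^{N/2}\le e^{-4N\mathbb E\|Y\|^2}.$$
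This gives $N\,\mathbb E\|Y\|^2\le C\zeta$ when $\zeta\le1/100$. For larger $\zeta$ the same bound is trivial. As $|Y|\le3\|Y\|$ when $|Y|<3/4$, we obtain
$$\alpha\le2\theta+C\zeta. \tag{5}$$

Next, generate S by drawing N pairs $(u,u')$ and choosing one member of each by a fair coin. Suppose three pairs have $|Y|\ge3/4$. Whatever the other coins show, these three coins move $\psi$ over a range of at least $9/4$. So one of their eight settings has $|\psi|\ge9/8$, and hence $|\phi-\psi|\ge1/8$. It follows that
$$\zeta\ge\Pr[\mathrm{Bin}(N,\theta/N)\ge3]/512\ge c\,\theta^3 .$$
Together with (5), this gives $\alpha^3\le C\zeta$.

Now average over z and $z'$. We have $\mathbb E_{z'}\alpha=v(z)+w_1$ and $\mathbb E\zeta=2\sum_{r\ge2}w_r=o(\sigma^2)$. By Jensen's inequality, $w_1^3\le\mathbb Ev^3=o(\sigma^2)$. Therefore
$$\sigma^2\to0,\qquad \mathbb Ev^2\le\sqrt{\mathbb Ev\;\mathbb Ev^3}=o(\sigma^2). \tag{6}$$
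Averaging (5) gives $\mathbb E\theta=\Omega(\sigma^2)$. Since Y is a signed sum of four values of a, we get $N\Pr[|a|\ge3/16]=\Omega(\sigma^2)$.

*Step 2: jumps of both signs occur.* Let
$$\Gamma=\{(z,u):a(z,u)\ge\tfrac18,\ a(u,z)\le-\tfrac18\},\qquad\gamma=N\Pr[\Gamma].$$
By (4), $N\Pr[|a(z,u)+a(u,z)|>1/16]=o(\sigma^2)$. Hence $\gamma=\Omega(\sigma^2)$, and $N\gamma\to\infty$. Markov's inequality shows that for each z,
$$\Pr_u[(z,u)\in\Gamma\text{ or }(u,z)\in\Gamma]\le64\,v(z)/N. \tag{7}$$

*Step 3: they occur for the same training set.* The sum $\sum_{u\in S}\Pr_z[(z,u)\in\Gamma]$ has mean $\gamma$. Its terms are independent and at most $64/N$ by (7), so its variance is at most $64\gamma/N=o(\gamma^2)$.

Call a pair $(z,u)\in\Gamma$ with $u\in S$ *spoiled* if another example $u'$ of S has $(z,u')\in\Gamma$, or if $|f^{\rm lin}(z;S)-a(z,u)|>1/16$. Given z and u, this has probability at most $320\,v(z)$, by (7) and Chebyshev's inequality. The expected contribution of spoiled pairs to the sum is thus $O(\mathbb Ev^2)=o(\gamma)$.

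Each z lies in at most one unspoiled pair, and if it does then $f^{\rm lin}(z;S)\ge1/16$. The same argument applies to the transpose of $\Gamma$. So with probability $1-o(1)$ over S,
$$\Pr_z[f^{\rm lin}\ge\tfrac1{16}]\ge\gamma/2\qquad\text{and}\qquad\Pr_z[f^{\rm lin}\le-\tfrac1{16}]\ge\gamma/2.$$

By (6), with probability $1-o(1)$ the error rate $\bar\ell(S)$ is within $1/32$ of 0 or of 1. Then either $f(z;S)\ge-1/32$ for all z, or $f(z;S)\le1/32$ for all z. In both cases $\mathbb E_z(f-f^{\rm lin})^2\ge\gamma/2048$. By (4), $\Delta=\Omega(\sigma^2)$, a contradiction. □

Our main upper bound now follows.

**Theorem 1.** *There is an absolute constant C such that every deterministic classifier with volatility $\sigma^2\ge C/m$ has $R\le Ck^2$.*

*Proof.* Since $N\ge m/2$, Lemma 3 gives $\Delta\ge c\sigma^2$ when C is large enough. By Lemma 2, $V\ge c\sigma^2/(2k)$. □

Accurate classifiers face a second obstacle: a loss that is usually zero has little room to decrease. Let $\mu=\mathbb E\bar\ell$ and $\varepsilon^*=\mathbb E\bar\ell^{\,2}/\mu$. If the error rate never exceeds $\varepsilon$, then $\varepsilon^*\le\varepsilon$.

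**Theorem 2.** *Let $\delta=\max\{\varepsilon^*,1/k\}$. For every deterministic classifier with $\delta\le c$,*
$$R\le Ck^2\,\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}.$$

*Proof.* Let $L=\ln(1/\delta)$, which we may assume is large, and let $K=\lfloor L/(6\ln L)\rfloor$. Since $\sigma^2=\mu(1-\varepsilon^*)\le\mu$, it suffices to show that $V>K\mu/(16k)$. Suppose not. By (3), $1-q_r\ge K/(4k)$ for $r>K$. So (2) gives $\sum_{r>K}w_r\le\mu/4$, and hence $\sum_{r\le K}w_r\ge\mu/2$.

We reveal only $s=\lfloor N/(64L^2)\rfloor$ training examples, namely a set B of $s-1$ examples and one more example u. Define
$$g=\mathbb E[\ell(z;S)\mid z,B,u],\qquad p=\mathbb E[\ell(z;S)\mid z,B],\qquad\partial(z,u)=g-p,$$
where the dependence of $\partial$ on B is suppressed. Writing $\partial_-$ for the negative part, put
$$F=\mathbb Eg^2,\qquad I=s\,\mathbb E\partial^2,\qquad I_-=s\,\mathbb E\partial_-^2,\qquad X=s\,\mathbb E[\partial(z,u)\,\partial(u,z)].$$

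Let $W_r$ be $w_r$ plus the level-r weight of $\bar\ell$, so that $\sum_rW_r=\mathbb E\ell^2=\mu$. Let $\pi_r=\binom sr/\binom Nr\le e^{-r}$. By orthogonality,
$$F=\sum_r\pi_rW_r,\qquad I=\sum_rr\pi_rW_r,\qquad X=\sum_r\pi_rt_r.$$
The terms coming from $\bar\ell$ drop out of X because $\partial$ has mean zero in its second argument.

Since $N\ge k\ge e^L$, we have $s-K\ge N/L^3$. Thus $\pi_r\ge L^{-3K}\ge\sqrt\delta$ for $r\le K$, and
$$F\ge\sqrt\delta\,\mu/2,\qquad\ln(e\mu/F)\le L. \tag{8}$$
Jensen's inequality gives $e^{I/F}\le\sum_r\pi_rW_re^r/F\le\mu/F$. So $I\le FL$.

To bound $I_-$ we adapt the entropy argument of Impagliazzo, Moore, and Russell [7]. Fix z and B with $p>0$, and condition the other $N-s+1$ examples on the event $\ell=1$. Their joint law has relative entropy $\ln(1/p)$ with respect to the product measure. This is at least the sum of the relative entropies of the marginals, each of which has density $g/p$. Using $\xi\ln\xi-\xi+1\ge\frac12(1-\xi)_+^2$, we get
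$$\mathbb E_u\,\partial_-^2\le\frac{2p^2\ln(1/p)}{N-s+1}.$$

We have $\mathbb Ep=\mu$ and $\mathbb Ep^2\le F\le\mu$. Jensen's inequality with weights $p^2$ gives
$$\mathbb E[p^2\ln(1/p)]\le\mathbb Ep^2\,\ln(\mu/\mathbb Ep^2)\le F\ln(e\mu/F)\le FL,$$
since $\xi\ln(e\mu/\xi)$ increases on $(0,\mu]$. Hence $I_-\le4(s/N)FL\le F/(16L)$.

A product is negative only if one of its factors is. By Cauchy–Schwarz,
$$X\ge-2\sqrt{I_-I}\ge-F/2. \tag{9}$$

On the other hand, $\pi_r(w_r+t_r)$ is at most twice the rth term of (2). This is immediate if $q_r\ge1/2$. Otherwise it follows from $\pi_r(w_r+t_r)\le(r+1)e^{-r}w_r\le w_r$. Consequently,
$$F+X\le\mathbb E\bar\ell^{\,2}+2V\le\delta\mu(1+L).$$
By (8) and (9), the left side is at least $\sqrt\delta\,\mu/4$. This is impossible for small $\delta$. □

## 5 Discussion of the bounds

We now construct algorithms that reach these limits. By Lemma 2, it suffices to combine mean-square stability with a nearly exact leave-one-out estimate. Ties between continuous coordinates have probability zero and are ignored.

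### 5.1 Cancellation in the noisy setting

Let $x=(x_0,t,b,b')$ be uniform on $[0,1]^2\times\{\pm1\}^2$. The label is $+1$, flipped independently with probability $\eta<1/2$. Put $\rho=1-2\eta$.

**Theorem 3.** *For all $n,k\ge2$, there is a deterministic classifier for this distribution with*
$$\sigma^2\ge\frac3{16},\qquad\beta\le\frac4{\rho M},\qquad R\ge\frac{\rho\,k(k-1)}{16}.$$

We start from the pairing strategy in hat-guessing games (see [3]), where exactly one of two partners guesses correctly. Pairing inside small cells is stable, but it leaves an unpaired example in every odd cell. The additional idea is to make the *true* error rate of the cell shift by exactly the amount that this example contributes.

*Proof.* Divide the range of $x_0$ into $P=\lceil\rho M/2\rceil$ equal cells. For a set Z of examples in one cell, let $\chi(Z)=\prod_{j\in Z}b_jy_j$. Let $d(Z)=\chi(Z)$ if $|Z|$ is odd, and $d(Z)=0$ otherwise. For a data set S, let $D(S)$ be the sum of d over the cells.

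To classify x, let Z be the training examples in its cell. Sort these together with x by the coordinate t, and let i be the rank of x. Predict $h(x)=\chi(Z)\,\nu$, where:

- If $|Z|$ is even, $\nu=(-1)^{i+1}b$.
- If $|Z|$ is odd, pair the ranks $(1,2),(3,4),\dots$, and let $\tilde b,\tilde b'$ be the signs of the partner of x. Then $\nu=1$ if $b\ne\tilde b$, and $\nu=(-1)^i\,b'\tilde b'$ if $b=\tilde b$.

Given the cell and t, the mean of $\nu$ is 0 in the first case and $1/2$ in the second. Hence
$$1-2\bar\ell(S)=\mathbb E_z[y\,h(x)]=\frac{\rho\,D(S)}{2P}. \tag{10}$$
As $|D|\le P$, we have $\bar\ell\in[1/4,3/4]$ and $\sigma^2\ge3/16$.

Now run leave-one-out on a set U of M examples. An example in a cell with contents Z has $y\,h(x)=\chi(Z)\,b\nu$. If $|Z|$ is odd, the values $b\nu$ alternate and sum to 1. If $|Z|$ is even, they cancel within each pair. So the values $y\,h(x)$ sum to $D(U)$, and (10) gives
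$$-2M\,\mathtt{gen}_{\mathtt{loo}}=D(U)-\frac{\rho}{2P}\sum_{z\in U}D(U\setminus z).$$
Deleting an example changes D by 1, and $\rho M/(2P)\in(1-1/P,1]$. The right side is therefore at most 2 in absolute value, so $|\mathtt{gen}_{\mathtt{loo}}|\le1/M$.

Replacing an example affects at most two cells, so $\beta\le2/P\le4/(\rho M)$. Lemma 2 yields
$$V\le\frac1M+\frac{2n}{\rho M}\le\frac3{\rho(k-1)}.\qquad\square$$

Theorems 1 and 3 show that the largest factor among deterministic classifiers of volatility at least $C/m$ is $\Theta(k^2)$.

The classifier above has expected error $1/2$. Under constant label noise, an error close to $1/2$ is unavoidable. Indeed, let $\bar h(x)$ be the mean prediction at x. Conditioning on x shows that
$$w_0\ge\eta(1-\eta)\,\mathbb E\bar h^2\ge\eta(1-\eta)(1-2\mu)^2.$$
By Lemma 2, a fixed advantage over guessing then forces $R=O(k)$. Without noise, the situation is different.

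### 5.2 Cancellation in the noise-free setting

Here the labels are binary, and each point has an additional feature that is uniform on $[0,1]$ and independent of everything else. Such a feature can always be appended, as is done for random tie-breaking. The distribution is otherwise arbitrary.

**Theorem 4.** *Let $k\ge C$, and let $\varepsilon=J/M\le1/k^2$ for a positive integer J. For every deterministic classifier $\mathcal A_0$ there is a deterministic classifier $\mathcal A$ with the following property. Under every distribution for which $\mathcal A_0$ has expected error at most $\varepsilon/k^2$, the classifier $\mathcal A$ has expected error at most $2\varepsilon$, has $\varepsilon^*\le1/k$, and satisfies*
$$R\ge c\,\frac{k^2}{\ln k}.$$

The classifier reverses a few predictions of $\mathcal A_0$. They are chosen so that both the leave-one-out count of reversals and the probability of a reversal are nearly constant.

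*Proof.* Let $B=\lfloor1/(\varepsilon\ln k)\rfloor$ and $H=M/(JB)$. Then $\ln k\le H\le2\ln k$ and $B\ge k^2/(2\ln k)$. From the additional feature, read off four independent uniform variables: a *group* in $\{1,\dots,J\}$, a *track* and an *exit* in $\{1,\dots,B\}$, and a *time* in $[0,1]$.

Each group has a token, which starts on track 1. Given a set of points, scan each group in order of time. A point that lies on the token's current track is *hit*, and the token moves to that point's exit. The last point hit, if any, is the *leader* of its group.

Let $\lambda(x;S)$ indicate that x is a leader in $S\cup x$, and let $\bar\lambda(S)=\mathbb E_x\lambda(x;S)$. The classifier $\mathcal A$ reverses the prediction of $\mathcal A_0$ exactly when $\lambda=1$. We first analyze $\lambda$ as a loss in its own right.

*The leave-one-out count.* On M examples, this count is the number of leaders. A group has a leader exactly when its track 1 is nonempty. The J events that these tracks are empty are pairwise negatively correlated, and each has probability at most $e^{-H}$. The count thus has variance at most $Je^{-H}$. By exchangeability, $\varepsilon(1-e^{-H})\le\mathbb E\lambda\le\varepsilon$.

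*The error rate.* A new point becomes a leader exactly when it is hit and its exit track contains no later point of its group. It is hit with probability $1/B$, wherever the token is. Let $\tau_{j,a}$ be the latest time of a training point on track a of group j, or 0 if there is none. Then
$$\bar\lambda(S)=\frac1{JB^2}\sum_{j,a}(1-\tau_{j,a})\le\frac1B.$$
The path of the token does not appear in this formula. Replacing one example changes the sum by at most 1, so Steele's inequality gives
$$M^2\,\mathbf{var}[\bar\lambda]\le\frac{M^3}{2J^2B^4}=\frac{JH^3}{2B}.$$
Now $M\,\mathtt{gen}_{\mathtt{loo}}$ is the number of leaders minus a sum of M variables distributed as $\bar\lambda$. Hence
$$M\,\mathbf{var}[\mathtt{gen}_{\mathtt{loo}}]\le\varepsilon\,(2e^{-H}+H^3/B). \tag{11}$$

*Stability.* Suppose x is a leader in $S\cup x$, but ceases to be one when u is replaced by $u'$. Then either u was hit by the token of x's group, or $u'$ lies on that token's path.

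The expected total number of hits is $M/B=JH$, and each group has at most one leader. By exchangeability, the first case has probability at most $JH/(MN)=\varepsilon H/N$. The second has probability at most $\varepsilon/(JB)=\varepsilon H/M$. Counting the reverse change as well, $\beta\le4\varepsilon H/N$.

By (11) and Lemma 2, the loss $\lambda$ satisfies
$$V_\lambda\le\varepsilon\Big(2e^{-H}+\frac{H^3}B+\frac{2H}{k-1}\Big)\le\frac{C\varepsilon\ln k}k.$$
Its volatility is at least $(1-1/B)(1-e^{-H})\,\varepsilon\ge\varepsilon/2$.

*The actual loss.* The loss $\ell$ of $\mathcal A$ differs from $\lambda$ only where $\mathcal A_0$ errs. So $\mathbb E(\ell-\lambda)^2\le\varepsilon/k^2$, and $\mu\le2\varepsilon$.

The generalization error is linear in the loss. The part due to $\ell-\lambda$ has variance at most $\varepsilon/(k^2n)$ on each fold, and hence also after averaging over the folds. Therefore
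$$V\le2V_\lambda+\frac{2\varepsilon}k,\qquad\sigma\ge\sqrt{\varepsilon/2}-\frac{\sqrt\varepsilon}k\ge\frac{\sqrt\varepsilon}2,$$
which proves the bound on R. Finally, $\mathbb E\bar\ell^{\,2}\le2\varepsilon/B+2\varepsilon/k^2$ and $\mu\ge\sigma^2\ge\varepsilon/4$. So $\varepsilon^*\le1/k$ for large k. □

For a class of VC dimension $d\ge1$, the deterministic one-inclusion algorithm of Haussler, Littlestone, and Warmuth [5] has expected error $O(d/M)$ whenever the labels come from a hypothesis in the class. Take it as $\mathcal A_0$, with $J=\Theta(k^2d)$. For $m\ge Ck^4d$, Theorem 4 gives a single learner with expected error $O(k^2d/m)$ and $R=\Omega(k^2/\log k)$ under all such distributions. By Theorem 2, no deterministic classifier with $\varepsilon^*\le1/k$ improves this factor by more than $O(\log\log k)$, even if it is designed for one distribution.

## 6 Conclusions and open problems

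Independence of the folds is not the best case for cross-validation. A deterministic classifier can reduce the variance by a factor of order $k^2$, and outside the regime of volatility $O(1/m)$ it can do no better. Accurate classifiers can come within a logarithm of this limit, and must lose nearly that logarithm. The factor k remains the correct limit for very stable algorithms.

Several questions are left. The first is whether the $\log\log k$ in Theorem 2 can be removed. The second concerns labels that are fair coins. There the true error rate cannot be shifted, Theorem 3 gives nothing, and we do not know the best factor. Finally, our constructions spend accuracy to obtain cancellation. It would be interesting to know whether an algorithm used in practice has substantially anticorrelated folds.
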